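\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\calc}{\mathcal C}
\newcommand{\calh}{\mathcal H}
\newcommand{\alphaa}{\alpha^{\rm BB1}}
\newcommand{\alphab}{\alpha^{\rm BB2}}

\title{Harmonic stepsizes on two spectral intervals:\\ typical rates and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient method with harmonic stepsizes, and target equal to $\rho$ times the inverse of the short Barzilai--Borwein step, is known to converge on strictly convex quadratics for $\rho>2$. We construct quadratics on a Hilbert space, with a spectrum of two intervals, on which its root convergence factor is as close as we like to $|\rho-1|^{-1/7}$ from \emph{almost every} starting point. This holds for $\rho\notin[0,1]$ and a range of initial steps that includes the unit step. Hence, for every $1<\rho<2$, there is a problem on which the method diverges exponentially from almost every starting point. For $\rho=2.01$ the factor is about $0.9986$, while both Barzilai--Borwein methods have a factor near zero on the same problem. For suitable matrices of order $n$, the same rate governs the first $n/12$ iterations. It holds almost surely in the limit if the stepsizes carry random relative errors, which may be exponentially small in $n$. The condition numbers of our examples are very large.
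\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_{\bx\in\calh}\ \tfrac12\langle\bx,A\bx\rangle-\langle\bb,\bx\rangle,
\]
where $\calh$ is $\mathbb R^n$ or a real Hilbert space, and $A$ is self-adjoint with spectrum in $[1,\kappa]$. The gradient method takes steps $\bx_{k+1}=\bx_k-\beta_k\,\bg_k$, with $\bg_k=A\bx_k-\bb$. The two Barzilai--Borwein (BB) stepsizes \cite{bb} are the inverses of
\[
\alphaa_k=\frac{\langle\bg_{k-1},A\bg_{k-1}\rangle}{\|\bg_{k-1}\|^2},\qquad
\alphab_k=\frac{\|A\bg_{k-1}\|^2}{\langle\bg_{k-1},A\bg_{k-1}\rangle}.
\]
Ferrandi, Hochstenbach, and Kreji\'c \cite{fhk} embed both in the family of harmonic steps with target $\tau_k$, or TBB steps,
\begin{equation}\label{tbb}
\beta_k(\tau_k)=\frac{\langle\bg_{k-1},(A-\tau_kI)\,\bg_{k-1}\rangle}{\langle\bg_{k-1},(A-\tau_kI)\,A\,\bg_{k-1}\rangle}.
\end{equation}
We are interested in their targets $\tau_k=\rho\,\alphab_k$ \cite[Sec.~3.7]{fhk}. A negative $\rho$ gives the convex combinations of BB steps of \cite{dhl}, and $\rho>1$ gives steps longer than BB1. By extending the analysis of Dai and Liao \cite{dl}, they prove R-linear convergence in $\mathbb R^n$ for $\rho>2$, and they use $\rho=2.01$ in their experiments.

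One may hope that this restriction matters only for exceptional starting points. The step \eqref{tbb} is exact on eigenvectors, whatever the target. Moreover, the worst case and the typical case differ greatly for the BB methods themselves. Their worst root convergence factor is $(\kappa-1)/(\kappa+1)$, also in Hilbert space, as shown by Yang and Yuan \cite{yy} after earlier work of Li and Sun \cite{ls}. Yet BB1 is superlinear from almost every point for $n=2$ \cite{bb,dai13}, and from an open set of points for $n=3$ and unequally spaced eigenvalues \cite{gu}. In the other direction, Li, Jiang, and Hong \cite{ljh} give, for each $n\ge4$, a small open set of matrices and starting points on which BB1 converges only linearly. None of these papers gives a lower bound for almost every starting point, or treats positive targets proportional to $\alphab_k$.

In this paper we determine the typical rate on a family of problems. Given $\rho\notin[0,1]$ and $\eps>0$, we construct two intervals with the following property. For every operator whose spectrum is their union, every first step in $[\kappa^{-1/2},1]$, and almost every starting point,
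\begin{equation}\label{law}
|\rho-1|^{-1/7}-\eps\ \le\ \liminf_{k\to\infty}\|\bg_k\|^{1/k}\ \le\ \limsup_{k\to\infty}\|\bg_k\|^{1/k}\ \le\ |\rho-1|^{-1/7}+\eps .
\end{equation}
Such operators act on infinite-dimensional spaces, and ``almost every'' is meant in the sense of prevalence \cite{hsy}. In this setting, therefore, the convergence theorem of \cite{fhk} extends to no $\rho\in(1,2)$, even if we ask for convergence only on a non-null set of starting points.

For matrices with eigenvalues spread over the two intervals we obtain two versions. With exact stepsizes, we prove two-sided bounds with this rate for a number of iterations proportional to $n$. With tiny random errors in the stepsizes, we prove \eqref{law} almost surely, from every starting point whose gradient has no zero spectral component. We do not prove \eqref{law} for exact stepsizes in a fixed finite dimension.

Section~\ref{sec:setting} describes the stepsizes, the spectrum, and our assumptions. Section~\ref{sec:model} studies a piecewise linear recurrence, whose cycles of length seven explain the exponent in \eqref{law}. Section~\ref{sec:rate} shows that the gradient method follows this recurrence most of the time, and proves the main estimate. The consequences for operators and matrices are drawn in Section~\ref{sec:ae}, and we conclude in Section~\ref{sec:concl}.

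\section{Harmonic stepsizes and residual polynomials}\label{sec:setting}
We write $p_k(\lambda)=1-\beta_k\lambda$, so that $\bg_{k+1}=p_k(A)\,\bg_k$. For a set $F\subset\mathbb R$, let $\Pi(F)$ be the spectral projector of $A$, and let $\|p\|_F=\sup_F|p|$. We will often use the elementary bound
\begin{equation}\label{lin}
\|1-\beta\lambda\|_{[c,d]}\ge\frac{d-c}{d+c}\qquad(0<c<d,\ \beta\in\mathbb R).
\end{equation}

\subsection{Targets proportional to the inverse BB2 step}
Let $\theta_k$ be the angle between $\bg_{k-1}$ and $A\bg_{k-1}$, so that $\cos^2\theta_k=\alphaa_k/\alphab_k$. For $\tau_k=\rho\,\alphab_k$, the step \eqref{tbb} equals
\begin{equation}\label{step}
\wh\beta_k=\frac{1+\gamma\sin^2\theta_k}{\alphaa_k},\qquad \gamma=\frac1{\rho-1}\qquad(k\ge1).
\end{equation}
The values $\rho>1$ correspond to $\gamma>0$, and $\rho<0$ to $-1<\gamma<0$. We include BB1 as $\rho=\infty$, $\gamma=0$. If $\bg_{k-1}=\mathbf 0$, we set $\wh\beta_k=1$.

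We first check that the convergence result of \cite{fhk} does not depend on the dimension, so that the divergence found later is caused by $\rho$. The argument is the induction of \cite{dl,ls,fhk}, with spectral bands in place of eigenvalues as in Azmi and Kunisch \cite{ak}.

\begin{proposition}\label{prop:conv}
Let $\rho\ge2$, $0<\beta_0\le1$, and $\beta_k=\wh\beta_k$ for $k\ge1$. Then $\|\bg_k\|\le C\,(1-\frac1{2\kappa})^k\,\|\bg_0\|$, where $C$ depends only on $\kappa$.
\end{proposition}
\begin{proof}
Since $\cos^2\theta_k\ge1/\kappa$, we have $1/\kappa\le\beta_k\le(2-1/\kappa)/\alphaa_k$ for $k\ge1$. Let $q_0=1-\frac1{2\kappa}$, and define $c>1$ by $c^2(2-1/\kappa)=1+q_0$. Finitely many bands $F_i=[c^i,c^{i+1})$, $i\ge0$, cover $[1,\kappa]$. Put $b_k^i=\|\Pi(F_i)\bg_k\|^2$ and $G_k^i=\sum_{l<i}b_k^l$.

If $G^i_{k-1}\le(c-1)\,b^i_{k-1}$, then $\alphaa_k\ge c^{i-1}$. Hence $|p_k|\le q_0$ on $F_i$, and $b^i_{k+1}\le q_0^2\,b^i_k$. Otherwise,
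\[
b^i_{k+1}\le(2\kappa)^4\,b^i_{k-1}\le(2\kappa)^4(c-1)^{-1}G^i_{k-1}.
\]
Induction on $i$, and for each $i$ on $k$, gives $b^i_k\le C_i\,q_0^{2k}\|\bg_0\|^2$, with $C_i$ depending only on $\kappa$.
\end{proof}

\subsection{A spectrum of two intervals}
Our examples have parameters $0<w\le1$, $0<\eta\le\frac1{27}$, and $K\ge4$. Set
\begin{equation}\label{spec}
L=2-\eta,\qquad \kappa=K^L,\qquad E_1=[1,\,1+w],\qquad E_2=[(1-K^{-1})\,\kappa,\ \kappa].
\end{equation}
The relative width of $E_2$ is thus slightly less than $\kappa^{-1/2}$. From now on, the spectrum of $A$ is contained in $E=E_1\cup E_2$. Our first assumption allows small relative errors in the stepsizes.

\begin{assumption}\label{as:step}
For a constant $D\ge2$ we have $D^{-1}\le1+\gamma\le D$. The stepsizes are $\beta_k=(1+e_k)\,\wh\beta_k$, where $|e_k|\le1/\kappa$, $\kappa^{-1/2}\le\wh\beta_0\le1$, and $\wh\beta_k$ is given by \eqref{step} for $k\ge1$.
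\end{assumption}

Every $\rho\notin[0,1]$ is covered by a large enough $D$. We call the stepsizes \emph{exact} if all $e_k$ are zero. The initial step $\beta_0=1$ used in \cite{fhk} is admitted.

The second assumption says that, on average, a step reduces neither part of the gradient much more than the maximum of $|p_k|$ suggests.

\begin{assumption}\label{as:nd}
For given $N\ge1$ and $0<\delta\le1$, for $i=1,2$, and for every $R\subseteq\{0,\dots,N-1\}$,
\[
\Big\|\prod_{k\in R}p_k(A)\,\Pi(E_i)\,\bg_0\Big\|\ \ge\ \delta\,\|\bg_0\|\prod_{k\in R}\big(\mathrm e^{-7}\,\|p_k\|_{E_i}\big)\ >\ 0.
\]
\end{assumption}

To verify it, we divide each $E_i$ into $m$ closed cells of equal length. Let $\calc_m$ be the set of these $2m$ cells, and define
\[
\delta_m(\bg_0)=\min_{I\in\calc_m}\ \|\Pi(I)\,\bg_0\|\,/\,\|\bg_0\|.
\]
The next lemma is a discrete form of the classical fact that an interval has positive logarithmic capacity. See \cite{st} for related mass conditions, and \cite{pz} for the use of logarithmic potentials in the study of gradient methods.

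\begin{lemma}\label{lem:cells}
Let $\beta_0,\dots,\beta_{N-1}$ be arbitrary positive numbers.
\begin{enumerate}
\item[(i)] If $m\ge6N$ and $\delta_m(\bg_0)>0$, then Assumption~\ref{as:nd} holds with $\delta=\delta_m(\bg_0)$.
\item[(ii)] Suppose that each $I\in\calc_m$ contains an eigenvalue $\lambda_I$ with $\|\Pi(\{\lambda_I\})\,\bg_0\|\ge\delta_*\|\bg_0\|>0$. Let $s_k$ be the minimum of $|p_k(\lambda_I)|/\|p_k\|_{E_i}$ over $i=1,2$ and the cells $I\subseteq E_i$. If all $s_k>0$, then Assumption~\ref{as:nd} holds with $\delta=\delta_*\prod_{k<N}s_k^{3/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the cells of $E_i$ consecutively as $I_1,\dots,I_m$, and let $I_{l_k}$ be a cell closest to the root $1/\beta_k$. Call $I_l$ \emph{near} this root if $|l-l_k|\le1$, and put $c_{kl}=1$ in that case. Otherwise, put $j=|l-l_k|-1$ and $c_{kl}=j/(2m)$. In the latter case, each $\lambda\in I_l$ satisfies $|\lambda-1/\beta_k|\ge j\,|E_i|/m$, so
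\[
\frac{|p_k(\lambda)|}{\|p_k\|_{E_i}}\ \ge\ \frac{|\lambda-1/\beta_k|}{|\lambda-1/\beta_k|+|E_i|}\ \ge\ c_{kl}.
\]
Using $m!\ge(m/\mathrm e)^m$, we get for every $k$
\begin{equation}\label{sumlog}
\sum_{l=1}^m\log\frac1{c_{kl}}\ \le\ 2\sum_{j=1}^m\log\frac{2m}j\ \le\ 2m\log(2\mathrm e)\ \le\ \tfrac72\,m.
\end{equation}

In case (i), at least $m/2$ cells are near none of the $N$ roots. By \eqref{sumlog} and averaging, one of them has $\prod_{k\in R}c_{kl}\ge\mathrm e^{-7|R|}$. Projection onto this cell gives the claim.

In case (ii), at most three cells are near each root. Hence the geometric mean over $l$ of $|p_k(\lambda_{I_l})|/\|p_k\|_{E_i}$ is at least $\mathrm e^{-7}s_k^{3/m}$. For some $l$, the product of these ratios over $k\in R$ is therefore at least $\prod_{k\in R}\mathrm e^{-7}s_k^{3/m}$. Project onto the eigenspace of $\lambda_{I_l}$, and use $s_k\le1$.
\end{proof}

\section{A piecewise linear model}\label{sec:model}
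For BB1 in two dimensions, the logarithm of the ratio of the gradient components satisfies $y_{k+1}=y_k-2y_{k-1}$; cf.~\cite{bb,dai13}. Its growing oscillations cause superlinear convergence. Piecewise linear models for more components were introduced by Dai and Fletcher \cite{df}, and Gu \cite{gu} uses logarithmic coordinates in a rigorous analysis for $n=3$. For the spectrum \eqref{spec}, the widths of the intervals cap the oscillations, and we will be led to
\begin{equation}\label{model}
y_{k+1}=y_k+2H(y_{k-1}),\qquad H(y)=\max\{-1,\ \min\{L,\,-y\}\}.
\end{equation}
The zero solution corresponds to zigzagging between the two intervals. We measure the distance from it with the positive definite form $Q(x,y)=2x^2-xy+y^2$, which satisfies
\begin{equation}\label{Q}
Q(y,\,y-2x)=2\,Q(x,y),\qquad Q(x,y)=\tfrac78(y-x)^2+\tfrac18(3x+y)^2.
\end{equation}

We call seven consecutive indices a \emph{regular cycle} if $-3\le y_k\le-L-\eta$ for one of them, and $y_k\ge-L+\eta$ for the other six. The solutions of \eqref{model} need not be periodic. Nevertheless, for small $\eta$ the nonzero ones consist almost entirely of regular cycles.

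\begin{proposition}\label{prop:model}
There is an absolute constant $J$ with the following property. Let $B\ge1$ be an integer and $0<\eta\le3^{-B-2}$. Let $(y_k)$ solve \eqref{model}, with $|y_0|,|y_1|\le11$ and $Q(y_0,y_1)\ge\frac12$. Then $\{0,\dots,B-1\}$ is a disjoint union of regular cycles and at most $J$ further indices.
\end{proposition}
\begin{proof}
Call $j$ an \emph{entry} with \emph{phase} $t$ if $y_j=t\in[-1,1]$ and $y_{j+1}=t-2$.

{\bf Part I.} We show that an entry occurs at an index bounded by an absolute constant $J_0$. Note that $|y_k|\le11+4k$. Also $Q(y_1,y_2)\ge\frac12$ by \eqref{Q}, since either $y_2=y_1-2y_0$ or $|y_2-y_1|\ge2$. If $y_1,\dots,y_8$ were all in $(-L,1)$, then $Q(y_7,y_8)\ge32$, whereas $Q\le16$ on $[-2,2]^2$. So one of these terms is at most $-L$ or at least $1$.

As long as $y_k\le-L$, we have $y_{k+2}=y_{k+1}+2L$. In the first case we therefore reach, after boundedly many steps, an index $i$ with $y_i\le-L<y_{i+1}$, and then $y_{i+2}>L>1$. Thus in both cases some term with a bounded positive index is at least $1$. As long as $y_k\ge1$, we have $y_{k+2}=y_{k+1}-2$, so there is a bounded $i\ge1$ with $y_i\ge1>y_{i+1}$. Since $y_{i+1}\ge y_i-2$, the index $i+1$ is an entry.

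{\bf Part II.} Let $j$ be an entry with phase $t$. Then $y_{j+1}=t-2$ and $y_{j+2}=-t-2$, and \eqref{model} gives the following values.
\begin{center}
\begin{tabular}{lllll}
\toprule
Phase & $y_{j+3}$ & $y_{j+4}$ & $y_{j+5}$ & $y_{j+6}$\\
\midrule
$-1\le t\le-\eta$ & $2-2\eta-t$ & $6-2\eta+t$ & $4-2\eta+t$ & $2-2\eta+t$\\
$-\eta\le t\le\eta$ & $2-2\eta-t$ & $6-4\eta-t$ & $4-4\eta-t$ & $2-4\eta-t$\\
$\eta\le t\le\frac13$ & $2-3t$ & $6-2\eta-3t$ & $4-2\eta-3t$ & $2-2\eta-3t$\\
$\frac13\le t\le1$ & $2-3t$ & $6-2\eta-3t$ & $2-2\eta+3t$ & $3t-2\eta$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $y_{j+3}\ge-1$, both $y_{j+4}$ and $y_{j+5}$ exceed $1$, and $1-2\eta\le y_{j+6}\le3$. If $y_{j+6}<1$, then $j+6$ is an entry with phase $y_{j+6}$. Otherwise $j+7$ is an entry with phase $y_{j+6}-2$. From the entry of Part~I onward, the indices thus split into cycles of length six or seven.

A cycle of length seven with $|t|\ge2\eta$ is regular. Indeed, its two smallest values are $-2-|t|\in[-3,-L-\eta]$ and $-2+|t|\ge-L+\eta$. We call all other cycles \emph{exceptional}.

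{\bf Part III.} We show that none of the $B$ cycles after an exceptional cycle is exceptional.

Suppose first that $|t|<2\eta$. By the first three rows, the next phase lies in $[-8\eta,-3\eta]$. A cycle with phase in $[-1+2\eta,-2\eta]$ has length seven and lowers the phase by $2\eta$. Since $(2B+8)\,\eta\le1$, the next $B$ phases all lie in this range.

Now suppose that the cycle has length six. The next phase $t'$ satisfies $1+\eta-t'\le3\eta$. By the last row, a cycle with phase $t'\ge\frac12$ has length seven and multiplies $1+\eta-t'$ by three. Since $3^B\eta\le\frac19$, the next $B$ phases are all at least $\frac12$.

Consequently, at most one exceptional cycle starts in $\{0,\dots,B-1\}$. Allowing for one incomplete cycle at the end, we may take $J=J_0+13$.
\end{proof}

It is essential that $\eta>0$. For $\eta=0$, the phase $t=0$ would repeat forever, with two terms equal to $-L$ in each cycle. At this level the inverse stepsize may fall inside $E_1$, and we would lose control of the rate.

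\section{Rate analysis}\label{sec:rate}
In this section Assumptions~\ref{as:step} and \ref{as:nd} are in force. For $0\le k\le N$ we define
\[
u_k=\|\Pi(E_1)\,\bg_k\|,\qquad v_k=\|\Pi(E_2)\,\bg_k\|,\qquad z_k=\log_K\,(v_k^2/u_k^2).
\]
By Assumption~\ref{as:nd}, both norms are positive. In Sections~\ref{sec:one} and \ref{sec:comp}, the constants $C$, and those implied by $O(\cdot)$, depend only on $D$ and $w$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. We take $K$ sufficiently large in terms of $D$, $w$, and $\eta$.

\subsection{Bounds for a single step}\label{sec:one}
The size of $p_k$ on both intervals is determined by $z_{k-1}$, regardless of how the gradient is distributed within them.

\begin{lemma}\label{lem:one}
Let $1\le k\le N-1$ and $z=z_{k-1}$.
\begin{enumerate}
\item[(i)] We have $w/3\le\|p_k\|_{E_1}\le4D$ and $\|p_k\|_{E_2}\asymp K^{H(z)}$.
\item[(ii)] If $z\ge-L+\eta/2$, then $\|p_k-1\|_{E_1}\le CK^{-\eta/2}$.
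\item[(iii)] If $-\frac72\le z\le-L-\eta/2$, then $\|p_k+\gamma\|_{E_1}\le Dw+CK^{-\eta/2}$.
\end{enumerate}
The bounds on $\|p_k\|_{E_1}$ in (i) also hold for $k=0$.
\end{lemma}
\begin{proof}
Let $r=K^z$. Let $a_1\in E_1$ and $a_2\in E_2$ be the Rayleigh quotients of the two parts of $\bg_{k-1}$. Then
\[
a:=\alphaa_k=\frac{a_1+r\,a_2}{1+r},\qquad D^{-1}\le a\,\wh\beta_k\le D.
\]
Thus all stepsizes, including $\beta_0$, are at most $2D$. Together with \eqref{lin}, this gives the bounds on $E_1$ in (i).

On $E_2$, the norm of $p_k$ is at least $|\beta_k\kappa-1|$, at least $1/(2K)$ by \eqref{lin}, and at most $|\beta_k\kappa-1|+\beta_k\kappa/K$. Since $|e_k|\le1/K$, it follows that
\[
\|p_k\|_{E_2}\ \asymp\ |\beta_k\kappa-1|+K^{-1}\ \asymp\ |\wh\beta_k\kappa-1|+K^{-1}.
\]
From $\alphab_k\le\kappa$ we get $(\kappa/a)\sin^2\theta_k\le\kappa/a-1$. Hence $\wh\beta_k\kappa-1=(1+\gamma t)(\kappa/a-1)$ for some $t\in[0,1]$, and $1+\gamma t\in[D^{-1},D]$. Finally,
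\[
\frac\kappa a-1=\frac{\kappa-a_1}{a_1+r\,a_2}+\frac{r\,(\kappa-a_2)}{a_1+r\,a_2}.
\]
The first term is $\asymp\min\{\kappa,1/r\}=K^{\min\{L,-z\}}$, and the second lies in $[0,2/K]$. This proves (i).

In (ii) we have $r\kappa\ge K^{\eta/2}$, so $\beta_k\le C\,(1/(r\kappa)+1/\kappa)\le CK^{-\eta/2}$.

In (iii) we have $r\kappa\le K^{-\eta/2}$, so $a_1\le a\le a_1+K^{-\eta/2}\le3$. Moreover,
\[
\alphab_k\ \ge\ \frac{r\kappa^2/4}{a_1+r\,a_2}\ \ge\ \tfrac1{12}K^{z+2L}\ \ge\ \tfrac1{12}K^{1/2-2\eta}.
\]
Therefore $\cos^2\theta_k=O(K^{-\eta/2})$ and $\beta_k=(1+\gamma)/a_1+O(K^{-\eta/2})$. For $\lambda\in E_1$ we get
\[
p_k(\lambda)+\gamma=(1+\gamma)(1-\lambda/a_1)+O(K^{-\eta/2}),
\]
and $|1-\lambda/a_1|\le w$.
\end{proof}

Part (iii) describes the step that matters. The gradient is then concentrated on $E_1$, and its Rayleigh quotient is close to $E_1$, but its small part on $E_2$ makes $\theta_k$ nearly a right angle. The step is about $1+\gamma$ times the BB1 step, and it multiplies the part on $E_1$ by about $-\gamma$.

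\subsection{Comparison with the model}\label{sec:comp}
Define the residuals of \eqref{model} and an auxiliary quantity by
\[
\xi_k=z_{k+1}-z_k-2H(z_{k-1})\quad(1\le k\le N-1),\qquad T=\frac{N+\log(1/\delta)}{\log K}.
\]
A single residual may be large, because a step can almost annihilate one part of the gradient. The next lemma shows that this is rare.

\begin{lemma}\label{lem:noise}
We have $\sum_{k=1}^{N-1}|\xi_k|\le CT$. At most $CT$ indices $2\le k\le N-1$ satisfy $|z_k|\ge11$.
\end{lemma}
\begin{proof}
The numbers
\[
d_k=\log\big(\|p_k\|_{E_1}u_k/u_{k+1}\big),\qquad d_k'=\log\big(\|p_k\|_{E_2}v_k/v_{k+1}\big)
\]
are nonnegative. Their sums over $0\le k<N$ telescope, and by Assumption~\ref{as:nd} each sum is at most $7N+\log(1/\delta)$. Furthermore,
\[
(z_{k+1}-z_k)\log K=2\log\big(\|p_k\|_{E_2}/\|p_k\|_{E_1}\big)+2d_k-2d_k'.
\]
Lemma~\ref{lem:one}(i) gives $|\xi_k|\log K\le C+2d_k+2d_k'$, which proves the first claim.

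For the second claim, let $N\ge3$ and $V_k=\max\{|z_k|-10,\,0\}$. We show that for $2\le k\le N-1$,
\begin{equation}\label{V}
V_{k+1}\le V_k-\min\{V_k,1\}+5\,|\xi_{k-1}|+|\xi_k|.
\end{equation}
Since $|2H|\le4$, this holds if $|z_k|\le6$ or $|\xi_{k-1}|>1$. In the remaining case, $|z_k-z_{k-1}|\le5$, so $z_{k-1}$ has the sign of $z_k$ and $|z_{k-1}|>1$. Then $|z_{k+1}|\le|z_k|-2+|\xi_k|$, and \eqref{V} holds again.

Summing \eqref{V}, we see that the number of indices in question is at most $V_2+6\sum_k|\xi_k|$. It remains to bound $V_2$. By Assumption~\ref{as:nd}, both $u_1/\|p_0\|_{E_1}$ and $v_1/\|p_0\|_{E_2}$ lie between $\mathrm e^{-7}\delta\,\|\bg_0\|$ and $\|\bg_0\|$. Since $\|p_0\|_{E_1}\asymp1$ and $1/(2K)\le\|p_0\|_{E_2}\le2\kappa$, we get $|z_1|\le4+CT$. Hence $|z_2|\le8+CT$ and $V_2\le CT$.
\end{proof}

Rare large residuals could still do harm by placing the method near the zigzag state, where it might stay for a long time. This cannot happen. A related observation for BB1 in three dimensions is \cite[Lemma~2]{gu}.

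\begin{lemma}\label{lem:repel}
We have $Q(z_k,z_{k+1})\ge\frac12$ for $0\le k\le N-1$.
\end{lemma}
\begin{proof}
By \eqref{Q}, the claim holds whenever $|z_{k+1}-z_k|\ge\frac45$. For $k=0$, we have $|p_0|\ge\frac14\kappa^{1/2}-1$ on $E_2$ and $|p_0|\le3$ on $E_1$, so $z_1-z_0\ge1$ for large $K$. We proceed by induction, with $k\ge1$ and $z=z_{k-1}$.

If $z\ge-\frac12$, then $|p_k|\ge\frac12$ on $E_1$ by Lemma~\ref{lem:one}(ii). With part (i) of that lemma, this gives $\xi_k\le C/\log K$.

If $z\le\frac12$, then $\|p_k\|_{E_2}\ge C^{-1}K^{-1/2}$. The variation of $p_k$ over $E_2$ is $\beta_k\kappa/K\le(1+\|p_k\|_{E_2})/K$. For large $K$ it follows that $|p_k|\ge\frac12\|p_k\|_{E_2}$ throughout $E_2$, and so $\xi_k\ge-C/\log K$.

For $|z|\ge\frac12$, the applicable bound yields $|z_{k+1}-z_k|\ge1-C/\log K\ge\frac45$. For $|z|<\frac12$, both bounds apply and $H(z)=-z$. Since $\sqrt Q$ is a norm, \eqref{Q} and the induction hypothesis then give
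\[
\sqrt{Q(z_k,z_{k+1})}\ \ge\ \sqrt{2\,Q(z_{k-1},z_k)}-|\xi_k|\ \ge\ 1-C/\log K\ \ge\ \sqrt{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the main estimate}
We can now bound the gradient from both sides. We write $t_+=\max\{t,0\}$ and
\[
q=|\gamma|^{1/7}=|\rho-1|^{-1/7}.
\]

\begin{theorem}\label{thm:main}
Let $D\ge2$ and $0<\eps<1$. There exist $w$, $\eta$, and $K_0$ such that the following holds for each $K\ge K_0$, with a constant $C_*$ depending only on $D$, $\eps$, and $K$. If the spectrum of $A$ lies in the set $E$ given by \eqref{spec}, and Assumptions~\ref{as:step} and \ref{as:nd} hold, then
\begin{equation}\label{main}
C_*^{-1}\,\delta^2\,(q-\eps)_+^N\ \le\ \frac{\|\bg_N\|}{\|\bg_0\|}\ \le\ C_*\,\delta^{-1}\,(q+\eps)^N.
\end{equation}
\end{theorem}
\begin{proof}
{\bf Part I.} We choose the parameters. Define $w$ by $2Dw=(\eps/4)^7$, and put $M=\max\{16D/\eps,\ 3\mathrm e^7D/w\}$. Take $0<\sigma\le1$ so small that, for all $t\in[0,D]$,
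\begin{equation}\label{sigma}
\mathrm e^{2\sigma}(t+\eps/4)\le t+\eps,\qquad \mathrm e^{-2\sigma}(t-\eps/4)_+\ge(t-\eps)_+.
\end{equation}
This applies to $t=q$. Fix an integer $B\ge2$ with $J\log M\le\sigma B$, and set $\eta=3^{-B-2}$. These numbers depend only on $D$ and $\eps$. The value of $K_0$ is determined by the requirements on $K$ above and below.

{\bf Part II.} We locate regular cycles in the iteration. Divide $\{2,\dots,N-2\}$ into consecutive blocks of $B$ indices and a remainder of fewer than $B$ indices. Call a block \emph{good} if $|z_k|\le11$ and $|\xi_k|\le3^{-B}\eta/2$ for all its indices. By Lemma~\ref{lem:noise}, at most $C_1T$ blocks are not good, where $C_1$ depends only on $D$ and $\eps$.

Consider a good block starting at $k_0$. Let $(y_j)$ solve \eqref{model} with $y_0=z_{k_0}$ and $y_1=z_{k_0+1}$. Since $H$ is $1$-Lipschitz, induction gives
\[
|z_{k_0+j}-y_j|\le3^j\cdot3^{-B}\eta/2\le\eta/2\qquad(0\le j<B).
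\]
By Lemma~\ref{lem:repel}, Proposition~\ref{prop:model} applies to $(y_j)$. To each of its regular cycles we associate the seven steps $k_0+j+1$, where $j$ runs over the cycle. Lemma~\ref{lem:one}(iii) applies to one of these steps, and Lemma~\ref{lem:one}(ii) to the other six. For large $K$, the product $P$ of their seven polynomials therefore satisfies $\|P+\gamma\|_{E_1}\le2Dw=(\eps/4)^7$. As $|s^{1/7}-t^{1/7}|\le|s-t|^{1/7}$ for $s,t\ge0$, we obtain
\begin{equation}\label{seven}
(q-\eps/4)_+^7\le|P(\lambda)|\le(q+\eps/4)^7\qquad(\lambda\in E_1).
\end{equation}

Let $R$ be the set of steps in $\{0,\dots,N-1\}$ not associated with any such cycle. Then
\[
\nu:=|R|\le JN/B+BC_1T+B+3.
\]
We require $BC_1\log M\le\sigma\log K$. By the choice of $B$ and the definition of $T$,
\begin{equation}\label{Mnu}
M^\nu\le M^{B+3}\,\mathrm e^{2\sigma N}\,\delta^{-1}.
\end{equation}

{\bf Part III.} We bound the two parts of the gradient. For the steps outside $R$ we use the pointwise bounds \eqref{seven}. For those in $R$ we use Lemma~\ref{lem:one}(i) and Assumption~\ref{as:nd}. This gives
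\[
\delta\,(q-\eps/4)_+^{N-\nu}\,(\mathrm e^{-7}w/3)^\nu\ \le\ u_N/\|\bg_0\|\ \le\ (q+\eps/4)^{N-\nu}\,(4D)^\nu.
\]
The left side is at least $\delta\,(q-\eps/4)_+^NM^{-\nu}$, and the right side is at most $(q+\eps/4)^NM^\nu$. With \eqref{sigma} and \eqref{Mnu}, we conclude that
\begin{equation}\label{ubound}
M^{-B-3}\,\delta^2\,(q-\eps)_+^N\ \le\ u_N/\|\bg_0\|\ \le\ M^{B+3}\,\delta^{-1}(q+\eps)^N.
\end{equation}
This proves the lower bound in \eqref{main}. Assumption~\ref{as:nd} remains true when $N$ is decreased, so the upper bound in \eqref{ubound} holds with any $k\le N$ in place of $N$.

Finally, let $1\le k\le N-1$. If $z_{k-1}\ge1$, then Lemma~\ref{lem:one}(i) gives $v_{k+1}\le\eps\,v_k$ for large $K$. Otherwise,
\[
v_{k+1}\le(2D\kappa)^2\,v_{k-1}\le(2D\kappa)^2K^{1/2}\,u_{k-1}.
\]
Starting from $v_0\le\|\bg_0\|$ and $v_1\le2D\kappa\,\|\bg_0\|$, induction yields
\[
v_k\le(2D\kappa/\eps)^2K^{1/2}M^{B+3}\,\delta^{-1}(q+\eps)^k\,\|\bg_0\|\qquad(0\le k\le N).
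\]
The upper bound in \eqref{main} follows from $\|\bg_N\|\le u_N+v_N$.
\end{proof}

The set $E$ does not depend on $\rho$ within the range fixed by $D$. We may therefore compare different targets on a single problem.

\section{Typical starting points}\label{sec:ae}
In this section, $E$ is a set provided by Theorem~\ref{thm:main} for given $D$ and $\eps$.

\subsection{Operators on a Hilbert space}
A Borel set $\mathcal N\subset\calh$ is called \emph{shy} if some compactly supported Borel probability measure vanishes on all translates of $\mathcal N$. A property holds for \emph{almost every} point if it holds outside a shy set \cite{chr,hsy}. In $\mathbb R^n$ this is the usual notion for Lebesgue measure.

\begin{theorem}\label{thm:hilbert}
Let $A$ be any self-adjoint operator with spectrum $E$. Almost every $\bx_0$ satisfies
\begin{equation}\label{reg}
\lim_{m\to\infty}\delta_m(\bg_0)^{1/m}=1.
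\end{equation}
From every such point, and for all stepsizes satisfying Assumption~\ref{as:step}, in particular the exact ones, the bounds \eqref{law} hold.
\end{theorem}
\begin{proof}
Assume \eqref{reg}. By Lemma~\ref{lem:cells}(i), we may apply Theorem~\ref{thm:main} with $\delta=\delta_{6N}(\bg_0)$ for all large $N$. Taking $N$th roots gives \eqref{law}.

It remains to show that the Borel set where \eqref{reg} fails is shy. For each $m$ and $I\in\calc_m$, choose a unit vector $\bh_{m,I}$ in the range of $\Pi(I)$. This is possible because the interior of $I$ lies in the spectrum. Let $\omega_{m,I}$ be independent and uniform on $[-1,1]$, and put
\[
\bh=\sum_{m\ge1}m^{-3}\sum_{I\in\calc_m}\omega_{m,I}\,\bh_{m,I}.
\]
The series converges uniformly in the coefficients, so the law of $A^{-1}\bh$ has compact support.

Fix any $\bx$, and let $\bx_0=\bx+A^{-1}\bh$. Then $\langle\bg_0,\bh_{m,I}\rangle$ equals $m^{-3}\omega_{m,I}$ plus a term independent of $\omega_{m,I}$. Hence
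\[
\Pr\big(\|\Pi(I)\,\bg_0\|\le m^{-6}\big)\le\Pr\big(|\langle\bg_0,\bh_{m,I}\rangle|\le m^{-6}\big)\le m^{-3}.
\]
These probabilities are summable over $m$ and $I\in\calc_m$. By the Borel--Cantelli lemma, \eqref{reg} holds almost surely.
\end{proof}

For a concrete example, let $A$ be multiplication by $\lambda$ on $L^2(E)$. Then \eqref{reg} holds whenever $\bg_0$ is bounded away from zero, or is a nonzero polynomial. We record what the theorem means for the choice of the target.

\begin{corollary}\label{cor:targets}
Let the stepsizes be exact, with $\beta_0=1$.
\begin{enumerate}
\item[(i)] For every $1<\rho<2$, there is a bounded, uniformly positive operator on which $\|\bg_k\|$ grows exponentially from almost every starting point. For $\rho\ge2$ there is none.
\item[(ii)] For every $\rho>2$ or $\rho<0$, and every $0<\eps<1$, there is such an operator on which, from almost every starting point, the TBB method satisfies \eqref{law}, whereas BB1 and BB2 both satisfy $\limsup_k\|\bg_k\|^{1/k}\le\eps$.
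\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:hilbert} with $D$ large and $\eps<q-1$. The case $\rho\ge2$ follows from the proof of Proposition~\ref{prop:conv}: scaling $A$ changes only the first step, and this affects only the constant.

For (ii), the BB1 method is the case $\gamma=0$ of Theorem~\ref{thm:hilbert}. If $(\bg_k)$ is a BB2 sequence, then $(A^{1/2}\bg_k)$ is a BB1 sequence; cf.~\cite[Lemma~1]{yy}. Condition \eqref{reg} is preserved, since $\delta_m(A^{1/2}\bg_0)\ge\kappa^{-1/2}\delta_m(\bg_0)$.
\end{proof}

For $\rho=2.01$ we have $q\approx0.9986$, or about $1600$ iterations per decimal digit. For $\rho=-1$, the arithmetic mean of the two BB steps, we have $q=2^{-1/7}\approx0.91$. So both extrapolating and averaging the BB steps can increase the asymptotic number of iterations per digit by an arbitrarily large factor.

\subsection{Matrices}
We return to $\calh=\mathbb R^n$. For exact stepsizes, Lemma~\ref{lem:cells}(i) and Theorem~\ref{thm:main} immediately give the following.

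\begin{corollary}\label{cor:finite}
Let $n=2m$, and let $A$ be the diagonal matrix of the midpoints of the cells in $\calc_m$. Suppose that Assumption~\ref{as:step} holds, and that $\delta=\min_i|(\bg_0)_i|/\|\bg_0\|>0$. Then \eqref{main} holds for all $1\le N\le n/12$.
\end{corollary}

For a standard Gaussian $\bg_0$, we have $\delta\ge n^{-3}$ with probability at least $1-2/n$. For $1<\rho<2$ and $\eps<q-1$, the gradient thus typically grows by a factor exponential in $n$, although the condition number stays bounded. Proposition~\ref{prop:conv} excludes this for $\rho\ge2$.

Our argument stops after $O(n)$ steps because the inverse stepsizes might then have hit most of the eigenvalues very accurately. A small random error in the steps prevents this.

\begin{theorem}\label{thm:random}
There is a constant $C_0$, depending only on $D$ and $\eps$, with the following property. Let $0<\bar e\le1/\kappa$ and $m\ge C_0\log(1/\bar e)$. Let $A$ be a symmetric matrix with eigenvalues in $E$, and at least one in each cell of $\calc_m$. Let Assumption~\ref{as:step} hold, with $e_0,e_1,\dots$ independent and uniform on $[-\bar e,\bar e]$. If $\bg_0$ has a nonzero component in every eigenspace, then almost surely
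\[
q-2\eps\ \le\ \liminf_{k\to\infty}\|\bg_k\|^{1/k}\ \le\ \limsup_{k\to\infty}\|\bg_k\|^{1/k}\ \le\ q+2\eps.
\]
\end{theorem}
\begin{proof}
Choose an eigenvalue in each cell, and define $\delta_*$ and $s_k$ as in Lemma~\ref{lem:cells}(ii). We condition on $e_0,\dots,e_{k-1}$, which determine $\wh\beta_k$.

For $\lambda\in E_i$ we have $|E_i|\le\lambda$, so
\[
\|p_k\|_{E_i}\le|p_k(\lambda)|+\beta_k\lambda\le1+2\,|p_k(\lambda)|.
\]
Suppose that $|p_k(\lambda)|\le t\,\|p_k\|_{E_i}$, with $0<t\le\frac14$. Then $|1-(1+e_k)\wh\beta_k\lambda|\le2t$. This forces $\wh\beta_k\lambda\ge\frac14$, and confines $e_k$ to an interval of length at most $16t$. A union bound over the $2m$ chosen eigenvalues shows that $s_k\le t$ has conditional probability at most $16mt/\bar e$. This is also true for $t>\frac14$.

It follows that $s_k>0$ almost surely, and that the conditional expectation of $s_k^{-1/2}$ is at most
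\[
\int_0^\infty\min\{1,\ 16m/(\bar e\,t^2)\}\,dt=8\sqrt{m/\bar e}.
\]
By Markov's inequality, $\prod_{k<N}s_k<(\bar e/(256m))^N$ has probability at most $2^{-N}$. Almost surely, therefore, Assumption~\ref{as:nd} holds for all large $N$ with
\[
\delta=\delta_*\,\chi^N,\qquad \chi=\big(\bar e/(256m)\big)^{3/m}.
\]
By Theorem~\ref{thm:main}, the lower limit is at least $\chi^2(q-\eps)_+$, and the upper limit is at most $(q+\eps)/\chi$. Since $\log(1/\bar e)\ge1$, the number $\chi$ tends to $1$ as $C_0\to\infty$, uniformly in $\bar e$ and $m$. As $q\le D$, the result follows.
\end{proof}

In particular, let $1<\rho<2$ and $2\eps<q-1$. On a fixed matrix of order $n=2m$, with relative errors as small as $\exp(-n/(2C_0))$, the method then diverges almost surely from every starting point outside $n$ hyperplanes.

\section{Conclusions}\label{sec:concl}
We have constructed spectra on which harmonic stepsizes with target $\rho\,\alphab_k$, $\rho\notin[0,1]$, have a typical root convergence factor arbitrarily close to $|\rho-1|^{-1/7}$. The first step is assumed to lie in $[\kappa^{-1/2},1]$. The result holds for exact steps in Hilbert space, and for slightly and randomly perturbed steps in $\mathbb R^n$. In both settings, the threshold $\rho=2$ of \cite{fhk} cannot be lowered by discarding exceptional starting points. Moreover, no bound on the typical factor can stay away from one as $\rho$ decreases to $2$, even on problems that both BB methods solve quickly.

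Two limitations remain. First, the condition numbers required by our proof are far beyond practical values, so the results make no prediction for the test problems of \cite{fhk}. Second, we have not decided whether the method with exact steps and a fixed $\rho\in(1,2)$ can diverge from almost every starting point in a fixed finite dimension.

\begin{thebibliography}{99}
\bibitem{ak} B. Azmi and K. Kunisch, Analysis of the Barzilai--Borwein step-sizes for problems in Hilbert spaces, J. Optim. Theory Appl. 185 (2020), 819--844.
\bibitem{bb} J. Barzilai and J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988), 141--148.
\bibitem{chr} J. P. R. Christensen, On sets of Haar measure zero in abelian Polish groups, Israel J. Math. 13 (1972), 255--260.
\bibitem{dai13} Y.-H. Dai, A new analysis on the Barzilai--Borwein gradient method, J. Oper. Res. Soc. China 1 (2013), 187--198.
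\bibitem{df} Y.-H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient methods, Math. Program. 103 (2005), 541--559.
\bibitem{dhl} Y.-H. Dai, Y. Huang, and X.-W. Liu, A family of spectral gradient methods for optimization, Comput. Optim. Appl. 74 (2019), 43--65.
\bibitem{dl} Y.-H. Dai and L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, IMA J. Numer. Anal. 22 (2002), 1--10.
\bibitem{fhk} G. Ferrandi, M. E. Hochstenbach, and N. Kreji\'c, A harmonic framework for stepsize selection in gradient methods, Comput. Optim. Appl. 85 (2023), 75--106; arXiv:2202.10213.
\bibitem{gu} R. Gu, Root-superlinear convergence of the three-dimensional Barzilai--Borwein method and the choice of initial points, arXiv:2612.33496 (2026).
\bibitem{hsy} B. R. Hunt, T. Sauer, and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217--238.
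\bibitem{ljh} D. Li, X. Jiang, and M. Hong, Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579 (2026).
\bibitem{ls} D. Li and R. Sun, On a faster R-linear convergence rate of the Barzilai--Borwein method, arXiv:2101.00205 (2021).
\bibitem{pz} L. Pronzato and A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, Comput. Optim. Appl. 50 (2011), 597--617.
\bibitem{st} H. Stahl and V. Totik, General Orthogonal Polynomials, Cambridge University Press, 1992.
\bibitem{yy} S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839 (2026).
\end{thebibliography}

\end{document}
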